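\documentclass[aps,prl,preprint]{revtex4}
\usepackage{amsfonts, amssymb, amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{Sharp limits on replica gas estimation with translation-invariant transition functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The cost of a replica gas estimate of a partition function, measured by its asymptotic variance for independent samples, depends on a weighting function and a transition function. Minh optimized the former. Here, we bound what can be gained by also optimizing over all translation-invariant transition functions on $\R^d$. With two replicas, the cost is exponential in $d$ for every system with extensive entropy differences, and we find the best possible exponent under a bound on the heat capacity. If the transition function reads $m$ replicas at the target temperature, the optimal cost is $\exp[\Theta(d/m)]$, up to a constant factor, for every convex energy. For convex energies, replicas that are colder by a bounded ratio can reduce the exponent to order $d/m^2$, but no further. The $d/m$ law fails without convexity. Nevertheless, for every distribution of finite variance, the mean work with $m$ replicas at the target temperature is at least $(d/2)\ln(1+1/m)$, with equality for Gaussians.
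\end{abstract}

\maketitle

A Monte Carlo estimate of a ratio of partition functions is only as good as the overlap between two distributions \cite{Bennett,MengWong}. When the overlap, or a related divergence, is given, the necessary sample size is well understood \cite{CD,BlockShetty,Micaletto}. For an absolute partition function, one of the distributions is ours to design, and the question becomes how large the overlap can be made.

In Adib's replica gas \cite{Adib}, this distribution is generated by a transition function, such as a Gaussian step, from the configuration of another replica. Minh \cite{Minh} found the weighting of the resulting samples that minimizes the asymptotic variance. Both authors suggested that a better transition function might remove the remaining convergence problems.

We show how far this can go when the transition function is translation invariant, that is, when it learns where the system lies only from the replicas. It may depend in any way on the shape of the integrand. Unlike lower bounds that construct a hard instance, such as Eldan's for the volume of a convex body \cite{Eldan}, ours hold for each system that meets their hypotheses. For two replicas, they involve only thermodynamic quantities. For many replicas, they rest on two inequalities that we have not found in the literature: a monotonicity theorem for the entropy of the position of a gas of replicas, and a heat capacity bound for the conditional distributions of a log-concave density.

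%
% Setting
%

Throughout, $E$ is a measurable energy on $\R^d$, possibly taking the value $+\infty$, such that
\begin{eqnarray}
Z(\beta) = \int dx \, e^{-\beta E(x)}
\end{eqnarray}
is finite and positive for all $\beta>0$. We write $h$ for differential entropy, $S(\beta)$ for the entropy of the Boltzmann distribution, and $C(\beta)=\beta^2\,\mathrm{Var}\,E$ for the heat capacity. The target is $\pi=e^{-\beta E}$, with density $p=\pi/Z$. The transition function $T(x'|x)$ is a probability density in $x'$. It reads the configurations $x=(x_1,\dots,x_m)$ of $m$ independent auxiliary replicas, whose joint density is $\tilde p$. References \cite{Adib,Minh} have $m=1$, but for any $m$ and any weight $\alpha(x',x)$ giving a finite, nonzero denominator,
\begin{eqnarray}
\label{eq:identity}
Z = \frac{\av{\alpha\,\pi(x')}_{\tilde p,T}}{\av{\alpha\,T(x'|x)}_{\tilde p,p}}.
\end{eqnarray}
If the two averages are estimated from $N_T$ and $N_\pi$ independent samples, the asymptotic variance of the estimate of $\ln Z$ is the sum of their relative variances \cite{Minh},
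\begin{eqnarray}
\sigma^2 = \frac{\int \tilde p\,\alpha^2\, pT\,(p/N_T+T/N_\pi)}{\left(\int \tilde p\,\alpha\, pT\right)^2}-\frac1{N_T}-\frac1{N_\pi}.
\end{eqnarray}

This variance is governed by the overlap
\begin{eqnarray}
\omega = \int dx\,\tilde p(x)\int dx'\,\min\{p(x'),T(x'|x)\}.
\end{eqnarray}
Indeed, raising both sample sizes to $N=\max(N_T,N_\pi)$ can only lower $\sigma^2$. By the Cauchy--Schwarz inequality, the minimum of $N\sigma^2+2$ over $\alpha$ is then the reciprocal of $\int\tilde p\,pT/(p+T)$, and this integral lies between $\omega/2$ and $\omega$. Hence
\begin{eqnarray}
\label{eq:cost}
N\sigma^2+2 \ge 1/\omega \quad\text{for every weight},
\end{eqnarray}
while Minh's weight with $N_T=N_\pi$ gives $N\sigma^2+2\le2/\omega$. We will estimate $\omega$ through $\Xi_s=\int\tilde p\,p^sT^{1-s}$, using
\begin{eqnarray}
\label{eq:chernoff}
\tfrac12\,\Xi_{1/2}^2\le\omega\le\Xi_s, \qquad 0<s<1.
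\end{eqnarray}
The first inequality is Cauchy--Schwarz applied to $pT=\min(p,T)\max(p,T)$, and the second holds pointwise.

We call $T$ \emph{translation invariant} if it is unchanged when one vector is added to $x'$ and to every $x_i$. In terms of the position $\theta=x_1$ and the separations $z=(x_2-x_1,\dots,x_m-x_1)$, this means that $T(x'|x)=g_z(x'-\theta)$ for some densities $g_z$. Let $\omega^*$ be the supremum of $\omega$ over these functions. In view of Eq.~\ref{eq:cost}, we call $1/\omega^*$ the optimal \emph{cost}.

Invariance loses nothing when the location of the integrand is unknown. To see this, take any $T$, and let $\omega(v)$ be its overlap for the energy $E(\cdot-v)$. Write $\omega(v)=\int d\theta\,F(\theta,v)$, where $F$ is the integral over $z$ and $x'$. For fixed $\theta$, $\int dv\,F(\theta,v)$ is the overlap of the invariant function $g_z(y)=T(\theta+y|z,\theta)$, so it is at most $\omega^*$. Choose $R_0$ so that $|\theta-v|>R_0$ has probability less than $\epsilon$. The average of $\omega(v)$ over $|v|\le R$ is then at most $\epsilon+(1+R_0/R)^d\omega^*$. Thus $\inf_v\omega(v)\le\omega^*$ for \emph{every} transition function.

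%
% Two replicas
%

We begin with two replicas, so that $m=1$ and $T(x'|x)=g(x'-x)$. For $s,w>0$ with $s+w<1$, put $(w_1,w_2,w_3)=(w,\,1-s-w,\,s)$. With $\chi(u)=u\ln u-u+1\ge0$, define
\begin{eqnarray}
Y(s,w) &=& \frac12\sum_{j=1}^3\left[(1-w_j)\ln(1-w_j)-w_j\ln w_j\right], \\
D(s,w) &=& \chi(1-w)+s\,\chi(1+w/s) \nonumber\\
&=& (1-w)\ln(1-w)+(s+w)\ln(1+w/s), \\
\label{eq:Gamma}
\Gamma(c,r) &=& \max_{s,w}\,\left[Y(s,w)-rw-cD(s,w)\right], \qquad c,r\ge0.
\end{eqnarray}
The function $Y$ vanishes on the boundary of its domain. For $w\le1/4$, we have $\partial_wY(\frac12,w)=\frac12\ln\frac{1/4-w^2}{w(1-w)}\ge\frac12\ln\frac1{4w}$, and so
\begin{eqnarray}
\label{eq:smallw}
Y(\tfrac12,w)\ge\frac w2\ln\frac e{4w}.
\end{eqnarray}
For small $w$, this exceeds any fixed multiple of $w$. The maximum in Eq.~\ref{eq:Gamma} is therefore positive and is attained in the interior.

\medskip\noindent
\textbf{Theorem 1.} \emph{Let there be one auxiliary replica, at inverse temperature $\tilde\beta$.}

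\emph{(a) If $S(2\beta/3)-S(4\tilde\beta/3)\le bd$ with $b\ge0$, then $\omega^*\le\exp(-e^{-2b}d/8)$.}

\emph{(b) If $C\le cd$ at all temperatures and $S(\beta)-S(\tilde\beta)\le rd$ with $r\ge0$, then}
\begin{eqnarray}
\label{eq:pair}
\omega^*\le e^{-\Gamma(c,r)\,d}.
\end{eqnarray}

\emph{(c) For fixed $c>0$ and $r\ge0$, the energy $|x|^{1/c}$ with $\tilde\beta=e^{r/c}\beta$ satisfies the hypotheses of (b) and has $\omega^*=e^{-\Gamma(c,r)d+o(d)}$. So does a hard spherical container for $c=r=0$.}
\medskip

Part (a) allows phase transitions of any order. The proof uses the sharp Young inequality of Beckner and of Brascamp and Lieb \cite{Young}: for nonnegative functions $F_j$ on $\R^d$,
\begin{eqnarray}
\label{eq:young}
\int d\theta\,d\theta'\,F_1(\theta)F_2(\theta')F_3(\theta'-\theta)\le e^{-dY(s,w)}\prod_{j=1}^3\|F_j\|_{1/(1-w_j)}.
\end{eqnarray}
We apply it in a form that will also serve for many replicas. For a density $P(z,\theta)$ with $\theta\in\R^d$, where $z$ may be absent, introduce Gallager's function \cite{Gallager},
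\begin{eqnarray}
\label{eq:f}
f(u)=\ln\int dz\left(\int d\theta\,P(z,\theta)^{1/u}\right)^{u}, \qquad u>0.
\end{eqnarray}
It is finite in all our applications and convex by H\"older's inequality, with $f(1)=0$ and $f'(1)=h(\theta|z)$. Let $\tilde f$ belong to a second density $\tilde P$, and let $G_z(z',y)$ be a density in $(z',y)$ for each $z$. Then
\begin{eqnarray}
\label{eq:master}
&&\ln\int \tilde P(z,\theta)\,P(z',\theta')^s\,G_z(z',\theta'-\theta)^{1-s} \nonumber\\
&&\qquad\le -dY(s,w)+\tilde f(1-w)+s f(1+w/s).
\end{eqnarray}
Indeed, for fixed $z$ and $z'$, Eq.~\ref{eq:young} bounds the integral over $\theta$ and $\theta'$ by
\[
e^{-dY}\,\|\tilde P(z,\cdot)\|_{1/(1-w)}\;\|P(z',\cdot)\|_{s/(s+w)}^{s}\;\|G_z(z',\cdot)\|_1^{1-s}.
\]
H\"older's inequality in $z'$, followed by integration over $z$, gives Eq.~\ref{eq:master}.

For two replicas, the left side of Eq.~\ref{eq:master} is $\ln\Xi_s$, and $f(u)=u\ln Z(\beta/u)-\ln Z(\beta)$. Its derivatives are
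\begin{eqnarray}
f'(u)=S(\beta/u), \qquad f''(u)=C(\beta/u)/u,
\end{eqnarray}
and likewise for $\tilde f$. For $s=1/2$ and $w\le1/4$, the last two terms of Eq.~\ref{eq:master} therefore sum to at most $w[S(2\beta/3)-S(4\tilde\beta/3)]$. Taking $w=e^{-2b}/4$ in Eq.~\ref{eq:smallw} proves (a). If $C\le cd$, integrating twice gives
\begin{eqnarray}
\label{eq:fbound}
f(u)\le(u-1)f'(1)+cd\,\chi(u).
\end{eqnarray}
The same two terms then sum to at most $d(rw+cD)$, which proves (b).

For (c), the stated energy has $Z\propto\beta^{-cd}$, so both hypotheses hold with equality. Let $(s,w)$ attain the maximum in Eq.~\ref{eq:Gamma}, and consider a triangle with sides $\rho_j$ proportional to $\sqrt{w_j(1-w_j)}$. When the constant of proportionality is one, Heron's formula gives the area $A=\frac12\sqrt{w_1w_2w_3}$. As $\sum_j(1-w_j)=2$, at any scale
\begin{eqnarray}
\label{eq:area}
\ln 2A=-Y+\sum_j(1-w_j)\ln\rho_j.
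\end{eqnarray}
Moreover, $\partial_wY=\ln(\rho_2/\rho_1)$ and $\partial_sY=\ln(\rho_2/\rho_3)$. The two stationarity conditions thus say that the scale can be chosen so that
\begin{eqnarray}
\label{eq:sides}
\rho_1=e^{-r}(1-w)^c, \qquad \rho_2=(1+w/s)^c, \qquad \rho_3=e^{cw/s}.
\end{eqnarray}
Choose the unit of length so that $\beta=cd$, or so that the container has unit radius, and let $v_d$ be the volume of the unit ball. By Stirling's formula, and up to factors $e^{o(d)}$, we have $\tilde p\ge e^{(r+cw)d}/v_d$ on $|x|\le\rho_1$ and $p\ge\rho_3^{-d}/v_d$ on $|x'|\le\rho_2$.

Take $g$ uniform on the ball of radius $\rho_3$. When $|x|=\rho_1$, the lens $\{|x'|\le\rho_2,\ |x'-x|\le\rho_3\}$ contains a cone of fixed height over a $(d-1)$-ball of radius $2A/\rho_1$. Its volume is thus at least $v_d(2A/\rho_1)^de^{-o(d)}$, and it is no smaller when $|x|<\rho_1$. Integrating over $|x|\le\rho_1$,
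\begin{eqnarray}
d^{-1}\ln\omega\ge\ln2A+r+cw-cw/s-o(1)=-\Gamma(c,r)-o(1),
\end{eqnarray}
where the last step uses Eqs.~\ref{eq:area} and \ref{eq:sides}. This completes the proof.

Two cases are explicit. For a hard container of any shape, Eq.~\ref{eq:sides} forces $w_j=1/3$, and the cost is at least $(4/3)^{d/2}$. (For a related extremal problem, on the additive energy of sets, see Ref.~\cite{Shao}.) For $c=1/2$, the heat capacity of a harmonic solid, maximizing over $w$ gives
\begin{eqnarray}
\Gamma(\tfrac12,r)=\max_s\frac{1-s}2\ln\left(1+se^{-2r}\right),
\end{eqnarray}
which is about $0.102$ at $r=0$. With 100 atoms and equal temperatures, the cost is then above $10^{13}$ for every step distribution.

%
% Many replicas
%

We now turn to a larger number of replicas. Minh's estimator for $K$ replicas adds the numerators and the denominators of $K-1$ pair identities. For independent samples, its variance is at least $\sum_k\lambda_k^2\sigma_k^2$, where $\sigma_k^2$ is the variance for pair $k$ and $\lambda_k$ is its share of the expected denominator. As $\sum_k\lambda_k=1$, no choice of weights gains more than a factor of $K-1$ over the best pair. We therefore let $T$ read several replicas at once.

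Suppose first that all $m$ auxiliary replicas are at the target temperature. Define the mean work, which is a relative entropy, and the entropy of the position given the separations:
\begin{eqnarray}
W=\av{\ln\frac{p(x')}{T(x'|x)}}_{\tilde p,p}, \qquad a_m=h(\theta|z).
\end{eqnarray}
Assume that $p$ has finite variance, so that $a_m=mS(\beta)-h(z)$ is finite. Among invariant functions, $W$ is minimized by taking $g_z$ to be the conditional density of $x'-\theta$ given $z$. This is the best invariant predictive density of statistics \cite{LiangBarron}. By the chain rule, the minimum is
\begin{eqnarray}
\label{eq:Wm}
W_m=h(x'-\theta\,|\,z)-h(x')=a_m-a_{m+1}.
\end{eqnarray}
It is nonincreasing in $m$, because a replica can be ignored.

\medskip\noindent
\textbf{Theorem 2.} \emph{If $p$ has finite variance and the $m$ auxiliary replicas are at the target temperature, then}
\begin{eqnarray}
\label{eq:work}
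W_m\ge\frac d2\ln\left(1+\frac1m\right),
\end{eqnarray}
\emph{with equality for Gaussians. Equivalently, $a_m+\frac d2\ln m$ is nonincreasing in $m$.}
\medskip

For $m=1$, this is Shannon's entropy power inequality for the difference of two independent copies. Iterating that inequality bounds the sum $W_1+\dots+W_m$, whereas Eq.~\ref{eq:work} bounds each term. It is a counterpart of the monotonicity of entropy in the central limit theorem \cite{ABBN}, with conditioning in place of summation. The analogous statement for the variance of Pitman's location estimator is known \cite{Kagan}. Our proof applies its argument after giving every replica a Gaussian companion.

Let $\eta_1,\dots,\eta_m$ be independent centered Gaussian vectors of covariance $I/t$, independent of the replicas. Consider the $\R^d$-valued functions $\psi$ of the pairs $(x_i,\eta_i)$ that shift by $v$ when $v$ is added to all $2m$ arguments. Let $\epsilon_m(t)$ be the minimum of $\av{|\psi|^2}$ among them. Each $\psi$ is $\theta$ minus a function of $z$ and the differences $\theta-\eta_i$. The minimizer is therefore $\theta$ minus its conditional mean given these variables, and it has mean zero.

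From $m+1$ pairs, form the $m+1$ copies $\psi_i$ of this minimizer that omit one pair each. Expand them in Hoeffding's orthogonal decomposition \cite{Hoeffding}, whose components are indexed by sets of pairs. The empty set does not occur, and any other set occurs in at most $m$ of the $\psi_i$. Applying Cauchy--Schwarz to each component gives $\av{|\sum_i\psi_i|^2}\le m\sum_i\av{|\psi_i|^2}$. The average of the $\psi_i$ is admissible for $m+1$ pairs, so
\begin{eqnarray}
\label{eq:drop}
(m+1)\,\epsilon_{m+1}(t)\le m\,\epsilon_m(t).
\end{eqnarray}

The differences $\theta-\eta_i$ carry information about $\theta$ only through their mean $\theta-\bar\eta$, whose noise has precision $mt$. The derivative of the mutual information of a Gaussian channel with respect to its precision is half the minimum mean square error \cite{GSV}. Applying this conditionally on $z$, we obtain
\begin{eqnarray}
h(\theta-\bar\eta\,|\,z)+\frac d2\ln m=\frac d2\ln\frac{2\pi e}{t}+\frac12\int_0^t dt'\,m\,\epsilon_m(t').
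\end{eqnarray}
By Eq.~\ref{eq:drop}, the right side is nonincreasing in $m$. The first term on the left is at least $a_m$. It tends to $a_m$ as $t\to\infty$, since entropy is upper semicontinuous under weak convergence with convergent second moments. This proves the inequality. For a Gaussian, the conditional covariance of $\theta$ is $1/m$ times the covariance of $p$, which gives equality.

Theorem 2 limits one-sided estimates. If $T>0$ and $\alpha=1/T$, Jensen's inequality gives $N_T\sigma^2+1\ge e^W\ge(1+1/m)^{d/2}$. Optimized weights can escape this bound. Consider a hard container made of the unit ball and $M$ small balls of radius $\delta=M^{-1/d}$, centered at $c_j=(10^j,0,\dots,0)$ for $1\le j\le M$. With probability $(1-1/M)/4$, two replicas lie in different small balls $i$ and $j$. Their separation then identifies $i$, so $T$ can be uniform on the unit ball about $x_1-c_i$. The overlap is at least $(1-1/M)(1-\delta)^d/8$, which tends to $1/8$ as $M\to\infty$. Here one additional replica reduces the cost from at least $(4/3)^{d/2}$ to a constant.

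For convex energies, including those with hard walls, no such collapse is possible.

\medskip\noindent
\textbf{Theorem 3.} \emph{For every convex energy and every $m\ge1$, with the auxiliary replicas at the target temperature,}
\begin{eqnarray}
\label{eq:convex}
\tfrac12\,e^{-2.16\,d/m}\le\omega^*\le e^{-\gamma d/m}, \qquad \gamma=\Gamma(1,0)>\tfrac1{12}.
\end{eqnarray}
\emph{No larger constant $\gamma$ is valid for all $d$, $m$ and convex $E$.}
\medskip

The bound on $\gamma$ follows by evaluating Eq.~\ref{eq:Gamma} at $(s,w)=(1/2,1/8)$; numerically, $\gamma\approx0.086$. Its optimality is Theorem 1(c), with $m=1$ and $E=|x|$.

A convex energy on $\R^d$ has heat capacity at most $d$ \cite{FMW}. For the whole gas, this gives $md$, which is too weak for our purpose. We need the bound $d$ for the position alone, including the fluctuations caused by the separations.

\medskip\noindent
\textbf{Lemma.} \emph{If $P(z,\theta)$ is a log-concave density with $\theta\in\R^d$, then $f(u)-d\,u\ln u$ is concave, whatever the dimension of $z$. In particular, Eq.~\ref{eq:fbound} holds with $c=1$.}
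\medskip

At $u=1$, the lemma implies that $\ln P(\theta|z)$ has variance at most $d$. Without $z$, this is the bound of Ref.~\cite{FMW}. To prove it, write $P=e^{-U}$. By the Gibbs variational principle,
\begin{eqnarray}
\label{eq:gibbs}
\Phi(z,u) &\equiv& u\ln\int d\theta\,e^{-U(z,\theta)/u}-d\,u\ln u \nonumber\\
&=& \max_\Theta\left[d\,u\ln\frac{e^{h(\Theta)/d}}u-\av{U(z,\Theta)}\right],
\end{eqnarray}
where $\Theta$ ranges over random vectors in $\R^d$ with finite entropy. Take two points $(z_0,u_0)$ and $(z_1,u_1)$ at which $\Phi$ is finite, with maximizers $\Theta_0$ and $\Theta_1$. By the results of Brenier and McCann \cite{McCann}, these can be coupled by $\Theta_1=\nabla\varphi(\Theta_0)$ with $\varphi$ convex, and the vector $\Theta_\lambda=(1-\lambda)\Theta_0+\lambda\Theta_1$ then has entropy
\[
h(\Theta_\lambda)=h(\Theta_0)+\av{\ln\det\left[(1-\lambda)I+\lambda\nabla^2\varphi(\Theta_0)\right]}, \qquad 0\le\lambda\le1.
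\]
By Minkowski's determinant inequality, the logarithm is at least $d\ln(1-\lambda+\lambda e^L)$, where $L=d^{-1}\ln\det\nabla^2\varphi$. This is convex in $L$, so Jensen's inequality gives the known estimate
\[
e^{h(\Theta_\lambda)/d}\ge(1-\lambda)e^{h(\Theta_0)/d}+\lambda e^{h(\Theta_1)/d}.
\]
Now $u\ln(v/u)$ is jointly concave and increases with $v$, while $U$ is convex. Inserting $\Theta_\lambda$ in Eq.~\ref{eq:gibbs} at the interpolated point $(z_\lambda,u_\lambda)$ shows that $\Phi$ is jointly concave. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $f(u)-d\,u\ln u=\ln\int dz\,e^{\Phi(z,u)}$ is concave, as claimed.

For the upper bound in Eq.~\ref{eq:convex}, we use $T$ to propose an entire second gas. By Jensen's inequality,
\begin{eqnarray}
\Xi_s^m\le\int dx\,\tilde p(x)\prod_{i=1}^m\int dx_i'\,p(x_i')^s\,T(x_i'|x)^{1-s}.
\end{eqnarray}
Describe the second gas by its position $\theta'$ and separations $z'$. By invariance, $\prod_iT(x_i'|x)$ has the form $G_z(z',\theta'-\theta)$. Equation \ref{eq:master} therefore applies, with the same log-concave density for $\tilde P$ and $P$. When the lemma is substituted, the two terms containing $f'(1)$ cancel, leaving $m\ln\Xi_s\le-d(Y-D)$. Optimizing over $s$ and $w$ proves the bound.

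For the lower bound, let $f_k$ be the function in Eq.~\ref{eq:f} for $k$ replicas. Expanding the square at $u=2$,
\begin{eqnarray}
e^{f_k(2)}=\int dv\,\phi(v)^k, \qquad \phi(v)=\int dy\,\sqrt{p(y)p(y+v)}.
\end{eqnarray}
As $\phi$ is log-concave and $\phi(0)=1$, we have $\phi(jv/k)^k\ge\phi(v)^j$ for $j\le k$. Using the convexity of $f_j$, this inequality, and the lemma in turn,
\begin{eqnarray}
a_j\le f_j(2)\le f_k(2)+d\ln\frac kj\le a_k+d\ln\frac{4k}{ej}.
\end{eqnarray}
Take $k=m+1$ and $j=\lceil k/2\rceil$. By Eq.~\ref{eq:Wm}, $a_j-a_k=W_j+\dots+W_m\ge mW_m/2$. Hence $W_m\le2\ln(8/e)\,d/m<2.16\,d/m$. Jensen's inequality gives $\Xi_{1/2}^2\ge e^{-W}$, and Eq.~\ref{eq:chernoff} completes the proof of Theorem 3.

At a single temperature, then, a convex system has polynomial optimal cost if and only if $m$ is at least of order $d/\ln d$. Replica gas estimates are usually applied to parallel tempering, however, and colder replicas can change this threshold.

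\medskip\noindent
\textbf{Theorem 4.} \emph{Let the auxiliary replicas have inverse temperatures $\beta_1,\dots,\beta_m$, and put $\Lambda=\max(m,\sum_i\beta_i/\beta)$. For every convex energy,}
\begin{eqnarray}
\label{eq:ladder}
\omega^*\le\exp\left(-\frac d{450\,\Lambda^2}\right).
\end{eqnarray}
\emph{Conversely, for each $d>20$ there is a convex energy such that, with $\beta=1$, all $\beta_i=100$, and $4\le m<d$,}
\begin{eqnarray}
\label{eq:example}
\omega^*\ge\kappa\,e^{-22\,d/m^2},
\end{eqnarray}
\emph{where $\kappa>0$ is an absolute constant.}
\medskip

With bounded temperature ratios, the number of replicas needed for polynomial cost can thus fall to order $\sqrt{d/\ln d}$, but no lower.

To prove Eq.~\ref{eq:ladder}, shift the energy so that $\inf E=0$. Let $U=\sum_i\beta_iE(x_i)$, so that $\tilde P\propto e^{-U}$, and let $t=1/\Lambda$. If $x$ has separations $z$, then for any $y\in\R^d$ the points $(1-t)x_i+ty$ have separations $(1-t)z$. By convexity, their value of $U$ is at most $U(x)+\beta E(y)$. Integrating over $y$,
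\[
\int d\theta\,\tilde P\big((1-t)z,\theta\big)\ge t^d\,Z(\beta)\,\sup_\theta\tilde P(z,\theta).
\]
Integrating over $z$ and using $(1-t)^{m-1}\ge1/e$, we find that $\int dz\,\sup_\theta\tilde P\le(e\Lambda)^d/Z(\beta)$. By H\"older's inequality,
\begin{eqnarray}
\tilde f(1-w)\le w\left[d\ln(e\Lambda)-\ln Z(\beta)\right].
\end{eqnarray}
For the target, the lemma gives Eq.~\ref{eq:fbound} with $c=1$. Its limit as $u\to0$ is $S(\beta)\le\ln Z(\beta)+d$. Since $\chi(1+2w)\le2w^2$,
\begin{eqnarray}
\tfrac12f(1+2w)\le w\left[\ln Z(\beta)+d\right]+dw^2.
\end{eqnarray}
Substitute both bounds in Eq.~\ref{eq:master}, with $s=1/2$, no $z'$, and $w=1/(4e^4\Lambda^2)$. Equation \ref{eq:smallw} gives $\ln\omega\le-d(w/2-w^2)\le-d/(450\Lambda^2)$.

%
% Demonstration
%

The converse is demonstrated by a box whose walls are soft at the target temperature and sharp when cold. Let $n=d-1$. On the region $0<t\le2+1/n$, $|\xi_k|<1+t$, define
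\begin{eqnarray}
E(\xi_1,\dots,\xi_n,t)=\frac{nt}{50}+\sum_{k=1}^n\max\left\{0,\ t\ln\frac t{1+t-|\xi_k|}\right\},
\end{eqnarray}
and let $E=+\infty$ elsewhere. This energy is convex, because $t\ln(t/y)$ is jointly convex and decreases with $y$. Given $t$, the $\xi_k$ are independent. At inverse temperature $b$, the marginal density of $t$ is proportional to $e^{nL_b(t)}$, where
\[
L_b(t)=\ln\left(2+\frac{2t}{1+bt}\right)-\frac{bt}{50}, \qquad L_b'(t)=\frac1{(1+bt)(1+bt+t)}-\frac b{50}.
\]

For the target, $1/70\le L_1'\le1$, so $Z\le(70e/n)\,e^{nL_1(2)}$. Each term of the sum in $E$ is nonincreasing in $t$. It follows that
\begin{eqnarray}
\label{eq:soft}
p(\xi,t)\ge\kappa_0\,n\prod_k\mu(\xi_k) \quad\text{for } 2\le t\le2+1/n,
\end{eqnarray}
where $\kappa_0=e^{-51/50}/70$ and $\mu(\xi)=\frac3{10}\min\{1,(3-|\xi|)/2\}^2$ on $[-3,3]$. The derivative of $\sqrt\mu$ has squared $L^2$ norm $3/10$, so
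\begin{eqnarray}
\label{eq:shift}
\int d\xi\,\sqrt{\mu(\xi)\mu(\xi-\Delta)}\ge1-0.15\,\Delta^2.
\end{eqnarray}
For a cold replica, $L_{100}'\le-1$, so its coordinate $t_i$ is stochastically smaller than an exponential variable of mean $1/n$. Given $t_i$, each of its coordinates $\xi_{ik}$ has density at least $1/3$ on $[-1,1]$.

Let $T$ draw $t'$ uniformly from $[t_1+2,\,t_1+2+1/(2n)]$, and draw each $\xi_k'$ independently from $\mu$ shifted by $\Delta_k=\max_i\xi_{ik}-1$. This rule is translation invariant. By Markov's inequality, the event that $t_1\le1/(2n)$ and $\sum_it_i^2\le10/n$ has probability at least $1-e^{-1/2}-1/5>0.19$.

Condition on values of the $t_i$ in this event. The $\Delta_k$ are then independent, and $|\Delta_k|\le\delta_k+\max_it_i$, where $\delta_k$ is $-\Delta_k$ truncated to $[0,2]$. The probability that $\delta_k>y$ is at most $e^{-my/3}$, so $\av{\Delta_k^2}\le36/m^2+20/n$. Equations \ref{eq:soft} and \ref{eq:shift} now give
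\begin{eqnarray}
\Xi_{1/2}\ge0.19\sqrt{\frac{\kappa_0}2}\left(1-\frac{5.4}{m^2}-\frac3n\right)^n\ge0.19\sqrt{\frac{\kappa_0}2}\;e^{-6-11d/m^2},
\end{eqnarray}
where we used $1-y\ge e^{-2y}$ for $0\le y\le1/2$. Equation \ref{eq:example} follows from Eq.~\ref{eq:chernoff}.

Young's inequality gives no gain on a finite group, so these exponents do not carry over to the Ising model simulated in Ref.~\cite{Minh}. The exponential cost of two replicas does. Consider $d$ spins on a periodic square lattice of even side, and let $T$ flip a random set of spins with any distribution that does not depend on $x$. Write products of configurations componentwise. By Cauchy--Schwarz, $\Xi_{1/2}^2\le\av{\phi(x\hat x)}$, where $x$ and $\hat x$ are independent samples from $\tilde p$ and $\phi(v)=\sum_y\sqrt{p(y)p(yv)}$. Here $Z\phi(v)$ is the partition function after removing the $\ell$ bonds across which $v$ changes sign. Spin correlations of a ferromagnet are nonnegative \cite{Griffiths}, so restoring each bond multiplies the partition function by at least $\cosh\beta$, and $\phi(v)\le(\cosh\beta)^{-\ell}$. Given $\hat x$ and one sublattice of $x$, each remaining spin independently puts its right-hand bond among these $\ell$ with probability at least $1/(1+e^{8\tilde\beta})$. Therefore
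\begin{eqnarray}
\omega\le\left(1-\frac{1-1/\cosh\beta}{1+e^{8\tilde\beta}}\right)^{d/4}.
\end{eqnarray}
This rate is not claimed to be sharp, but it is positive at all finite, nonzero temperatures.

%
% Limitations
%

The variance bounds above concern Eq.~\ref{eq:identity} with independent samples, and not every conceivable analysis of a simulation. They also cover the practice of fitting a reference distribution once to $m$ configurations, by an invariant rule, and then applying Bennett's method with fresh samples. In that case $\omega$ is the mean overlap of the fitted reference, so the overlap exceeds $10\,\omega^*$ with probability at most $1/10$. The transition functions that show our bounds to be tight use knowledge of the shape of $p$, and are not proposed as algorithms. The best constant in Theorem 3 for each fixed $m\ge2$, and the best constant in Theorem 4, remain undetermined.

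Within these limits, tuning the step distribution of a pair of replicas cannot remove the exponential cost for a system with extensive entropy differences. For a convex energy, neither can any invariant transition function that reads a bounded number of replicas at bounded temperature ratios. Transition functions that evaluate energies or forces, as in annealing methods, are not subject to these bounds.

\section{Acknowledgments}

The question was prompted by the closing remarks of Ref.~\cite{Minh}. The relation between optimal variance and overlap is due to Bennett \cite{Bennett}, and the argument for Eq.~\ref{eq:drop} follows Hoeffding \cite{Hoeffding} and Kagan, Yu, Barron and Madiman \cite{Kagan}.

\end{document}
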